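# Sensitivity Analysis of All Orders for Martingale Model Risk in the Classical Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case value of a criterion over the martingale laws in a classical 2-Wasserstein ball, with any collection of one-dimensional marginals prescribed. For this distance, Sauldubois & Touzi [15] obtained the first-order term, with two dates and no marginal constraint. We prove an expansion to every order in the radius, for any number of dates and assets, and give a recursion for its coefficients. The robust semi-static hedging problem has the same expansion. No concavity is required, and the Bachelier and Black–Scholes models are covered. We also show that the recursion can fail when the first marginal has a density that stays positive up to the boundary of its support. The second-order coefficient then contains a boundary term, which we identify as the value of a transport problem on a half-line.

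**2020 Mathematics Subject Classification:** 49Q22, 60G42, 90C31, 91G70.

## 1 Introduction

Let $\mu$ be the law of a discrete-time martingale, viewed as a pricing model, and let $g(\mu)$ be a price or a risk figure computed from it. A competing model should be free of arbitrage and should reproduce the quoted vanilla prices. Maximising $g$ over all such models is the martingale optimal transport problem of Beiglböck, Henry-Labordère & Penkner [3]. Distributionally Robust Optimisation (DRO), in the transport formulation of Blanchet & Murthy [5], keeps only the models within distance $r$ of $\mu$. We are concerned with the resulting value $G(r)$ for small $r$.

For divergence balls, expansions beyond the first order are due to Lam [10] and He & Lam [8]. For transport balls, the first-order term was found by Bartl, Drapeau, Obłój & Wiesel [1], and by Bartl & Wiesel [2] for the adapted distance. Jiang & Obłój [9] and Sauldubois & Touzi [15] added the martingale constraint. Our starting point is Sauldubois [13], who obtains higher orders by solving the optimality conditions as a power series in $r$. His martingale result concerns the adapted distance with two dates, and at a general order it assumes that an approximate saddle point exists. Lin, Blanchet, Glynn & Nguyen [11] give higher-order expansions of Wasserstein projections under finitely many moment constraints.

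Much less is known when the martingale constraint is combined with the classical distance. Sauldubois & Touzi argue that this is the more relevant case for model risk, since competing models need not be causally related to $\mu$. They compute $G'(0)$ for two dates, under an approximation hypothesis on the optimal hedge [15, Proposition 3.11]. For two prescribed marginals, Sauldubois [14] works with the adapted distance because of the difficulty of the classical one. To our knowledge, even the first-order term was unknown in that case. The difficulty is that a non-adapted displacement merges paths with different pasts. The martingale condition then becomes a nonlinear differential equation involving the density of $\mu$.

We prove two results. Theorem 3.3 expands $G$ to every order, with any number of dates, assets and prescribed marginals. As in [13], we solve the optimality conditions order by order. Two further ingredients are needed: a regularity theorem for the projection onto gradients of hedges, and a construction that turns the formal solution into an exactly calibrated martingale law. Theorem 3.5 gives the exact second-order term for models with a boundary. It shows that the power-series method can give the wrong answer there, even for a uniform law and a payoff that is polynomial near the support.

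Section 2 fixes the notation. Section 3 states the results, Section 4 works out two examples, and Section 5 contains the proofs.

## 2 Notations and definitions

Let $d\ge1$, $N\ge2$ and $\mathbb X:=(\mathbb R^d)^N$, with canonical process $X$. We write $X_{\le t}:=(X_1,\dots,X_t)$ and $\xi_t:=X_{t+1}-X_t$. For $j=(t,i)$, the scalar coordinate $X^j$ is the price of asset $i$ at date $t$. The space $\mathcal P_2(\mathbb X)$ carries the classical Wasserstein distance $\mathbb W_2$, and $\mathrm M\subset\mathcal P_2(\mathbb X)$ is the set of laws under which $(X_t)_{1\le t\le N}$ is a martingale.

Fix $\mu\in\mathrm M$. We denote by $\mathbb E$ the expectation under $\mu$ and set $\mathbb E_t:=\mathbb E[\,\cdot\,|X_{\le t}]$. The scalar product and norm of $\mathbb L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We keep these symbols when the space is enlarged to carry a coupling.

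Fix a set $I$ of scalar coordinates, possibly empty, and define
$$
\mathrm M_I:=\{\nu\in\mathrm M:\ \nu^j=\mu^j\text{ for all }j\in I\},\qquad \nu^j:=\nu\circ(X^j)^{-1}.
$$
Let $\mathfrak H$ be the space of semi-static hedges
$$
H=\sum_{t<N}h_t(X_{\le t})\cdot\xi_t+\sum_{j\in I}\phi_j(X^j),
$$
where $h_t$ and $u_j:=\phi_j'$ are $C_c^\infty$ and $\mathbb E[\phi_j(X^j)]=0$. Then $\nu\in\mathrm M_I$ if and only if $\nu(H)=0$ for all $H\in\mathfrak H$. With $h_0=h_N=0$ and $u_j=0$ for $j\notin I$,
$$
\nabla H=\Lambda_1h+\Lambda_0h+u,\qquad
(\Lambda_1h)_s:=\sum_{s\le t<N}(D_{x_s}h_t)^{\top}\xi_t,\qquad
(\Lambda_0h)_s:=h_{s-1}-h_s. \tag{2.1}
$$
We denote by $\mathcal G$ the closure of $\{\nabla H:H\in\mathfrak H\}$ in $\mathbb L^2(\mu;\mathbb X)$, and by $P$ the orthogonal projection onto $\mathcal G$.

The linear functional derivative of $g:\mathcal P_2(\mathbb X)\to\mathbb R$ is a continuous function $\delta_mg$, of quadratic growth in $x$ locally uniformly in the measure, such that
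$$
g(\nu')-g(\nu)=\int_0^1\!\!\int\delta_mg\big(\nu+\lambda(\nu'-\nu),x\big)(\nu'-\nu)(dx)\,d\lambda .
$$
We write $\delta_m^{k+1}g(\nu,x,\cdot)$ for the $k$-th derivative of $\delta_mg(\cdot,x)$. These derivatives satisfy Taylor's formula along segments [6].

**Definition 2.1.** A probability density $\varrho$ on a Euclidean space is *flat* if it is a Schwartz function and
$$
|\partial^\alpha\varrho|\le C_{\alpha,\delta}\,\varrho^{1-\delta}\quad\text{for all }\alpha\text{ and all }\delta\in(0,1).
$$
We then denote by $\mathcal D^k(\varrho)$ the set of $C^k$ functions $u$ on $\{\varrho>0\}$ such that $\varrho^\delta\partial^\alpha u$ is bounded for all $|\alpha|\le k$ and $\delta>0$. We set $\mathcal D(\varrho):=\bigcap_k\mathcal D^k(\varrho)$.

The space $\mathcal D(\varrho)$ is an algebra, stable under differentiation. It contains every $\partial^\alpha\varrho/\varrho$ and every smooth function whose derivatives have polynomial growth. Elements of $\mathcal D^0(\varrho)$ have moments of all orders under $\varrho$. We use the same notation for vector and matrix valued functions.

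## 3 Main results

We study the worst-case value and the robust hedging value
$$
G(r):=\sup_{\nu\in\mathrm M_I,\ \mathbb W_2(\mu,\nu)\le r}g(\nu),\qquad
\overline G(r):=\inf_{H\in\mathfrak H}\ \sup_{\mathbb W_2(\mu,\nu)\le r}\big\{g(\nu)+\nu(H)\big\}.
$$
Clearly $G\le\overline G$.

### 3.1 Order $n$ expansion under martingale and marginal constraints

When $\mu$ has a density, we write $\rho_t$ for that of $X_{\le t}$ and $\rho^j$ for that of $X^j$. We set
$$
\Omega_t:=\{\rho_t>0\},\qquad \Sigma_t:=\mathbb E_t[\xi_t\xi_t^\top],\qquad s_t:=\operatorname{tr}\Sigma_t,\qquad A_t:=\Sigma_t/s_t .
$$
Let $\mathbb H_t$ be the completion of $C_c^\infty(\Omega_t)$ for the norm $\mathbb E[\psi^2+s_t|\nabla\psi|^2]^{1/2}$.

**Assumption A.**

(i) The law $\mu$ has a flat density $\rho$.

(ii) For $t<N$, the functions $A_t^{-1}$ and $\sqrt{s_t}\,\nabla A_t$ are bounded. This is automatic if $d=1$.

(iii) For $t<N$, the embedding of $\mathbb H_t$ in $\mathbb L^2(\mu)$ is compact.

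**Assumption B.** There is a $\mathbb W_2$-ball around $\mu$ on which the following holds.

(i) All the $\delta_m^kg$ exist and are smooth in the space variables. Each of their space derivatives is jointly continuous and has polynomial growth, uniformly in the measure.

(ii) There is $C$ such that, for all random variables $Y,Y'$ with laws $\nu,\nu'$ in the ball,
$$
g(\nu')\le g(\nu)+\langle\nabla\delta_mg(\nu,Y),Y'-Y\rangle+C\|Y'-Y\|^2 .
$$

**Remark 3.1.** We check in Section 5.4 that Assumption A holds in the following models, where $X_0$ is a constant and the $Z_t$ are independent standard Gaussian vectors.

- $X_{t+1}=X_t+\sigma_t(X_{\le t})Z_{t+1}$ in any dimension, where $\sigma_t$, $\sigma_t^{-1}$ and all derivatives of $\sigma_t$ are bounded. This includes the Bachelier model and Euler schemes with local or path-dependent volatility.
- The one-asset Black–Scholes model $X_{t+1}=X_t\exp(\sigma Z_{t+1}-\sigma^2/2)$.

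Assumption B holds for $g(\nu)=\Psi(\nu(f_1),\dots,\nu(f_k))$ whenever $\Psi$ and the $f_i$ are smooth and the derivatives of $f_i$ of order at least two are bounded.

**Proposition 3.2.** *Under Assumption A, let $z\in\mathcal D(\rho)$ be a vector field. Then $Pz=\Lambda_1h+\Lambda_0h+u$ for some $h_t\in\mathcal D(\rho_t)$ and $u_j\in\mathcal D(\rho^j)$. In particular $Pz\in\mathcal D(\rho)$.*

We now describe the recursion. For a smooth vector field $U$ on $\{\rho>0\}$, set
$$
\mathcal L[U](y):=\frac{\rho(y-U)}{\rho(y)}\det(\mathrm{Id}-DU),\qquad
\mathcal J[U](y):=\int_0^1\frac{\rho(y-sU)}{\rho(y)}\operatorname{adj}(\mathrm{Id}-sDU)\,U\,ds,
$$
where $\operatorname{adj}$ is the adjugate matrix. For small $U$, $\mathcal L[U]\mu$ is the law that $y\mapsto y-U(y)$ sends to $\mu$.

Let $U=\sum_{k\ge1}\varepsilon^kU_k$ be a formal series with coefficients in $\mathcal D(\rho)$. Taylor expansion in $\varepsilon$ defines $\ell_k,a_k,b_k\in\mathcal D(\rho)$ through
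$$
\ell:=\mathcal L[U]=1+\sum_{k\ge1}\varepsilon^k\ell_k,\qquad
\mathcal J[U]=\sum_{k\ge1}\varepsilon^k(U_k+b_k),
$$
$$
\sum_{k\ge0}\frac1{k!}\int\nabla_y\delta_m^{k+1}g(\mu,y,z)\,\big((\ell-1)\mu\big)^{\otimes k}(dz)=\sum_{k\ge1}\varepsilon^{k-1}a_k(y).
$$
Both $a_k$ and $b_k$ depend only on $U_1,\dots,U_{k-1}$, and $b_1=0$. By Proposition 3.2, we may therefore define inductively
$$
\nabla H_k:=-P(a_k+b_k),\qquad U_k:=a_k+\nabla H_k. \tag{3.1}
$$
The first term is $v:=U_1=(1-P)\nabla\delta_mg(\mu,\cdot)$.

Suppose $v\neq0$. Let $R(\varepsilon)=\|v\|\varepsilon+\cdots$ be the formal square root of $\mathbb E[|U|^2\ell]$, and let $\varepsilon(r)$ be its inverse series. Define the numbers $c_k$ by
$$
\sum_{k\ge1}k\,c_k\,r^{k-1}=\frac r{\varepsilon(r)}. \tag{3.2}
$$

**Theorem 3.3.** *Let Assumptions A and B hold, and let $v\ne0$. For every $n\ge1$, as $r\searrow0$,*
$$
G(r)=g(\mu)+\sum_{k=1}^nc_kr^k+O(r^{n+1})
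\qquad\text{and}\qquad
\overline G(r)=G(r)+O(r^{n+1}).
$$

The proof constructs a hedge and a calibrated martingale law that attain these values up to $O(r^{n+1})$. They are built from truncations of $\sum_k\varepsilon^{k-1}H_k$ and $\ell\mu$. The expansion is asymptotic, and we do not claim that the series converges.

### 3.2 Explicit computation of the first coefficients

With $\hat X$ an independent copy of $X$, set
$$
Q:=\langle v,Dv\,v\rangle+\mathbb E\big[v(X)\cdot\partial^2_{x\hat x}\delta_m^2g(\mu,X,\hat X)\,v(\hat X)\big]. \tag{3.3}
$$

**Proposition 3.4.** *In Theorem 3.3, $c_1=\|v\|$ and $c_2=Q/(2\|v\|^2)$. If $g$ is linear, then*
$$
c_3=\frac{2\langle b_2,Dv\,v\rangle-3\|Pb_2\|^2}{6\|v\|^3}-\frac{Q^2}{2\|v\|^5},
\qquad
b_2=\frac12\Big(Dv\,v-\frac{\operatorname{div}(\rho v)}{\rho}\,v\Big).
$$

### 3.3 Models with a boundary

We now drop Assumption A. Let $N=2$ and $I=\emptyset$, and write $\xi:=\xi_1$ and $h^\otimes:=h(X_1)\cdot\xi$.

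**Assumption C.**

(i) $g(\nu)=\nu(f)$, where $f$ is smooth with bounded Hessian.

(ii) The pair $(X_1,\xi)$ has law $\mathbf 1_O(x)\rho(x,\xi)\,dx\,\kappa(d\xi)$. Here $O\subset\mathbb R^d$ is a bounded open set with smooth boundary, $\rho$ is smooth and positive on $\mathbb R^{2d}$, and $\kappa$ is a finite measure whose support is compact and spans $\mathbb R^d$.

The minimiser $h\in H^1(O;\mathbb R^d)$ of $\|\nabla(f+h^\otimes)\|$ solves a Neumann problem for a coercive elliptic system with smooth data. It is therefore smooth up to the boundary [12, Theorem 4.18], and we extend it to a $C_c^\infty$ function on $\mathbb R^d$. Set $F:=f+h^\otimes$. Then $v=\nabla F=(v_1,v_2)$, and (3.3) reads $Q=\langle v,D^2F\,v\rangle$. We view $v$ as a function of $(x,\xi)$.

For $p\in\partial O$, with inward normal $\mathbf n_p$, define
$$
\lambda_p:=\rho(p,\cdot)\,\kappa,\qquad a_p(\xi):=\mathbf n_p\cdot v_1(p,\xi).
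$$
The Euler–Lagrange equations for $h$ are
$$
\int\big[\xi\operatorname{div}_x(\rho v_1)-(v_2-v_1)\rho\big]d\kappa=0\ \text{ in }O,\qquad
\int\xi\,a_p\,d\lambda_p=0\ \text{ on }\partial O. \tag{3.4}
$$

A *plan* at $p$ is a nonnegative measure $\pi(dz,d\xi,dy)$ on $\mathbb R\times\mathbb R^d\times\mathbb R$, with finite cost $\int(y-z)^2d\pi$, such that
$$
\pi(dz,d\xi,\mathbb R)=\mathbf 1_{\{z>a_p(\xi)\}}\,dz\,\lambda_p(d\xi),\qquad
\int\xi\,\varphi(y)\,d\pi=0\quad\text{for all }\varphi\in C_c(\mathbb R). \tag{3.5}
$$
Let $B(p)$ be the infimum of the costs of plans. With $\sigma$ the surface measure, set $\mathcal B:=\int_{\partial O}B\,d\sigma$.

**Theorem 3.5.** *Let Assumption C hold, and let $v\neq0$. Then $\mathcal B<\infty$ and*
$$
G(r)=g(\mu)+\|v\|\,r+\frac{Q-\mathcal B}{2\|v\|^2}\,r^2+o(r^2).
$$
*Moreover, $B(p)=0$ if and only if $\xi$ has zero conditional mean given $a_p(\xi)$ under $\lambda_p$.*

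**Remark 3.6.** The first-order displacement moves the edge of the support by an amount proportional to $a_p(\xi)$, which depends on the next increment. Equation (3.4) makes $\xi$ uncorrelated with $a_p(\xi)$. The martingale property near the edge requires mean independence, and $B(p)$ is the cost of restoring it.

Regular corrections of the hedge cannot capture this term. Let $h^r=h+r\tilde h^r$ with $\tilde h^r$ bounded in $C_b^2$, and let $\nu$ be the law of $X+rv/\|v\|$. Since $v\perp\mathcal G$,
$$
\nu\big(f+(h^r)^\otimes\big)=g(\mu)+\|v\|r+\frac{Q}{2\|v\|^2}r^2+O(r^3).
$$

## 4 Illustration

In both examples $d=1$, $N=2$ and $I=\emptyset$.

**The Bachelier model.** Let $X_1$ and $\xi$ be independent standard Gaussians, and let $g(\nu)=\nu(\xi^2/2)$. The first-order hedge is $h(x)=x/3$, and
$$
v=\tfrac13(-2\xi-X_1,\ 3\xi+X_1),\quad \|v\|^2=\tfrac53,\quad Q=\tfrac73,\quad 2\langle b_2,Dv\,v\rangle=\tfrac{89}9,\quad\|Pb_2\|^2=\tfrac{16}{27}.
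$$
With $y:=r\sqrt{5/3}$, Proposition 3.4 gives
$$
G(r)=\tfrac12+y+\tfrac{21}{50}y^2-\tfrac{38}{625}y^3+O(r^4).
$$
As a check, the law of $(\alpha X_1,\alpha X_1+\beta\xi)$, for $\alpha,\beta>0$, lies at squared distance $3+2\alpha^2+\beta^2-2\sqrt{5\alpha^2+2\alpha\beta+2\beta^2}$ from $\mu$. Maximising $\beta^2/2$ over this family gives the same three coefficients.

**A uniform model.** Let $X_1$ and $\xi$ be independent and uniform on $(0,1)$ and $(-1,1)$. Let $f=-\xi^4/4$ near the support of $\mu$. Then (3.4) becomes $h''=6h$ with $h'(0)=h'(1)=-3/5$, so that
$$
a_0(\xi)=\xi^3-\tfrac35\xi-h(0).
$$
On $[-1,1]$, this function attains its maximum only at $\xi=1$. Hence $\mathbb E[\xi\,|\,a_0(\xi)]\ne0$ and $\mathcal B>0$. The second-order coefficient is strictly smaller than the formula of Proposition 3.4.

## 5 Proofs

### 5.1 Proof of Proposition 3.2

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

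**Lemma 5.1.** *Let $\varrho$ be flat.*

*(i) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that $\varrho(x)/2\le\varrho(y)\le2\varrho(x)$ whenever $|y-x|\le c_\delta\varrho(x)^\delta$.*

*(ii) Every marginal $\bar\varrho(y)=\int\varrho(y,z)dz$ is flat, and $\mathcal D^k(\bar\varrho)\subset\mathcal D^k(\varrho)$. Conditional expectation given $y$ maps $\mathcal D^k(\varrho)$ into $\mathcal D^k(\bar\varrho)$.*

*(iii) Let $u\in\mathcal D(\varrho)$ and $\eta\in(0,1)$. The function $\chi(\varrho/\eta)u\in C_c^\infty(\{\varrho>0\})$ satisfies the bounds defining $\mathcal D(\varrho)$ uniformly in $\eta$. In particular, it and each of its derivatives are $O(\eta^{-\delta})$ for every $\delta>0$. It equals $u$ on $\{\varrho>2\eta\}$, whose complement has probability $O(\sqrt\eta)$.*

**Proof.** The function $\varrho^\delta$ is Lipschitz, which gives (i). By (i), $\bar\varrho(y)\ge c\varrho(y,z)^2$, so $\mathcal D^k(\bar\varrho)\subset\mathcal D^k(\varrho)$. For $\delta<1/2$, Hölder's inequality gives
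$$
\int\varrho^{1-\delta}dz\le\bar\varrho^{\,1-2\delta}\Big(\int\varrho^{1/2}dz\Big)^{2\delta}\le C\bar\varrho^{\,1-2\delta}.
$$
If $u\in\mathcal D^k(\varrho)$, the derivatives of $u\varrho$ up to order $k$ are $O(\varrho^{1-\delta})$. They decay rapidly at infinity and are $O(\operatorname{dist}(\cdot,\{\varrho=0\})^2)$. Thus $u\varrho$, extended by zero, is $C^k$, and the derivatives of $\int u\varrho\,dz$ are $O(\bar\varrho^{\,1-2\delta})$. Taking $u=1$ shows that $\bar\varrho$ is flat, and dividing by $\bar\varrho$ completes (ii).

For (iii), each derivative of $\chi(\varrho/\eta)$ is a sum of products of the functions $\partial^\alpha\varrho/\varrho$, with coefficients bounded uniformly in $\eta$. Finally, $\int_{\{\varrho\le2\eta\}}\varrho\le\sqrt{2\eta}\int\sqrt\varrho$. ∎

For a unit vector $e$, integration by parts gives $\mathbb E_t[(e\cdot\xi_t)\,e\cdot\nabla_{x_{t+1}}\log\rho_{t+1}]=-1$. By the Cauchy–Schwarz inequality,
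$$
\Sigma_t\ \ge\ \Gamma_t:=\mathbb E_t\Big[\frac{\xi_t\xi_t^\top}{1+|\xi_t|}\Big]\ \ge\ \frac{\mathrm{Id}}{\omega_t},
\qquad \omega_t:=\mathbb E_t\big[(1+|\xi_t|)|\nabla\log\rho_{t+1}|^2\big]\in\mathcal D^0(\rho_t). \tag{5.1}
$$
Hence both $\Sigma_t$ and $\Sigma_t^{-1}$ belong to $\mathcal D(\rho_t)$. We now prove the proposition in three steps.

**Step (i): the elliptic system.** Let $\Pi$ be the orthogonal projection defined by $(\Pi z)^j:=\mathbf 1_{\{j\in I\}}\mathbb E[z^j|X^j]$, and let $\mathbb H:=\prod_{t<N}\mathbb H_t^d$. The terms of $(\Lambda_1h)_s$ are martingale differences after time $s$. So $\Lambda_1h$ is orthogonal to every adapted process, and
$$
\langle\Lambda_1h,\Lambda_1\varphi\rangle=\mathcal E(h,\varphi):=\sum_{t,j}\mathbb E[\partial_jh_t\cdot\Sigma_t\partial_j\varphi_t].
$$
By Assumption A(ii), the bounded operator $T:=\Lambda_1+(1-\Pi)\Lambda_0$ satisfies $\|h\|_{\mathbb H}\le C(\|Th\|+\|h\|)$. The last norm is compact by A(iii), so $T$ has closed range. It follows that $\mathcal G$ is the orthogonal sum of the ranges of $T$ and $\Pi$. Here we used $\mathcal D(\rho_t)\subset\mathbb H_t$, a consequence of Lemma 5.1(iii).

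Therefore $Pz=\Lambda_1h+\Lambda_0h+u$, where $u=\Pi(z-\Lambda_0h)$ and $h\in\mathbb H$ satisfies
$$
\mathcal E(h,\varphi)=\langle z,\Lambda_1\varphi\rangle+\langle(1-\Pi)(z-\Lambda_0h),\Lambda_0\varphi\rangle,\qquad\varphi\in\mathbb H.
$$
After conditioning, and integrating by parts in the first term on the right, this becomes
$$
\mathcal E(h,\varphi)=\sum_t\mathbb E\big[\varphi_t\cdot(\beta_t+\mathcal K_th)\big]. \tag{5.2}
$$
Here $\beta_t\in\mathcal D(\rho_t)$. Each component of $\mathcal K_th$ is a finite signed sum of iterated conditional expectations of components of $h$, the last one being $\mathbb E_t$.

**Step (ii): $h$ has moments of all orders.** We use Moser's test functions. Fix $q\ge4$. For $c\ge1$, set
$$
w_t:=|h_t|\wedge c,\qquad\Psi(a):=a^2(a\wedge c)^{q-2},\qquad\psi_t:=\Psi(|h_t|)^{1/2}.
$$
The constants below do not depend on $c$. The space $\mathbb H$ is stable under Lipschitz maps vanishing at $0$. By A(ii), it is also stable under multiplication by $A_t^{-1}$. We may thus take $\varphi_t:=A_t^{-1}h_tw_t^{q-2}$ in (5.2). We have
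$$
\partial_jh_t\cdot\Sigma_t\partial_j\varphi_t\ \ge\ s_tw_t^{q-2}|\partial_jh_t|^2-C\sqrt{s_t}\,w_t^{q-2}|h_t||\partial_jh_t| .
$$
Since $\Psi(a)/a$ is increasing, $b\Psi(a)/a\le\Psi(a)+\Psi(b)$. Together with Young's inequality, this gives
$$
\sum_t\mathbb E\big[s_tw_t^{q-2}|Dh_t|^2\big]\le C\sum_t\mathbb E\big[\Psi(|h_t|)+\Psi(|\beta_t|)+\Psi(|\mathcal K_th|)\big].
$$
Now $\Psi(2a)\le2^q\Psi(a)$, and the convex function $\int_0^a\Psi(y)\,dy/y$ lies between $\Psi(a)/q$ and $\Psi(a)$. By Jensen's inequality, $\mathbb E\Psi(|\mathcal K_th|)\le C\sum_s\|\psi_s\|^2$. Also $|\nabla\psi_t|\le\frac q2w_t^{q/2-1}|Dh_t|$. We obtain
$$
\sum_t\|\psi_t\|_{\mathbb H_t}^2\le C_q\Big(1+\sum_t\|\psi_t\|^2\Big).
$$
By A(iii), the unit ball of $\mathbb H_t$ is uniformly square integrable. So there is $L$, independent of $c$, such that
$$
\|\psi_t\|^2\le L^q+\mathbb E\big[\psi_t^2\mathbf 1_{\{|h_t|>L\}}\big]\le L^q+\frac{\|\psi_t\|^2_{\mathbb H_t}}{2C_q}.
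$$
Thus $\|\psi_t\|$ is bounded uniformly in $c$. Letting $c\to\infty$ gives $h_t\in\mathbb L^q(\mu)$.

**Step (iii): regularity.** With $C_j:=(\rho_t\Sigma_t)^{-1}\partial_j(\rho_t\Sigma_t)\in\mathcal D(\rho_t)$, equation (5.2) reads
$$
\Delta h_t+\sum_jC_j\partial_jh_t=-\Sigma_t^{-1}(\beta_t+\mathcal K_th)\quad\text{in }\Omega_t. \tag{5.3}
$$
Suppose that $w\in H^1_{\rm loc}(\Omega_t)$ solves $\Delta w+\sum_jC_j\partial_jw=\phi$, where $w$ and $\phi$ have moments of all orders. We claim that $w\in\mathcal D^1(\rho_t)\cap H^2_{\rm loc}$.

Let $V$ be the ball with centre $x$ and radius $\tau:=c_\delta\rho_t(x)^\delta$, where we may assume $\tau\le1$. On $V$, the density $\rho_t$ is comparable to $\rho_t(x)$ and $\tau|C_j|$ is bounded, uniformly in $x$. Rescale $V$ to the unit ball and apply the interior $W^{2,q}$ estimate [7, Theorem 9.11]. Its proof is unchanged when the components are coupled only through first-order terms. For $q>dt$, the Sobolev embedding then shows that $w$ is $C^1$ and
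$$
|w(x)|+\tau|Dw(x)|\le C\tau^{-dt/q}\big(\|w\|_{L^q(V)}+\|\phi\|_{L^q(V)}\big)\le C\big(\tau^{dt}\rho_t(x)\big)^{-1/q}.
$$
Since $q$ and $\delta$ are arbitrary, the claim follows.

Applied to (5.3), the claim gives $h_t\in\mathcal D^1(\rho_t)\cap H^2_{\rm loc}$. Suppose that $h_t\in\mathcal D^k(\rho_t)\cap H^{k+1}_{\rm loc}$ for all $t$. By Lemma 5.1(ii), the right side of (5.3) is in $\mathcal D^k(\rho_t)$. Differentiating $k$ times and applying the claim gives the same property at order $k+1$. Hence $h_t\in\mathcal D(\rho_t)$, and then $u_j\in\mathcal D(\rho^j)$ by Lemma 5.1(ii). ∎

### 5.2 Proof of Theorem 3.3

Fix $K\ge2$ and set
$$
U^\varepsilon:=\sum_{k\le K}\varepsilon^kU_k,\qquad
\ell^\varepsilon:=1+\sum_{k\le K}\varepsilon^k\ell_k,\qquad
R_K(\varepsilon):=\mathbb E\big[|U^\varepsilon|^2\ell^\varepsilon\big]^{1/2}.
$$
Throughout, $\varepsilon$ is small and constants may depend on $K$.

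For $S=\mathrm{id}-sU$, Piola's identity $\operatorname{div}(\operatorname{adj}(DS)Z)=\operatorname{tr}(\operatorname{adj}(DS)DZ)$ gives
$$
\partial_s\big[\rho(S)\det DS\big]=-\operatorname{div}\big[\rho(S)\operatorname{adj}(DS)\,U\big].
$$
Integrating in $s$ yields $\rho(\mathcal L[U]-1)=-\operatorname{div}(\rho\mathcal J[U])$. By (3.1),
$$
\rho\ell_k=-\operatorname{div}(\rho J_k),\qquad J_k:=U_k+b_k=(1-P)(a_k+b_k). \tag{5.4}
$$
The field $\rho J_k$ is a Schwartz function and $J_k\perp\mathcal G$. Integrating by parts, $\mathbb E[\ell_k]=\mathbb E[\ell_kH]=0$ for all $H\in\mathfrak H$. Therefore
$$
\mathbb E[\ell^\varepsilon]=1,\qquad \mathbb E_t[\ell^\varepsilon\xi_t]=0,\qquad\mathbb E[\ell^\varepsilon|X^j]=1\quad(j\in I). \tag{5.5}
$$

So the signed measure $\ell^\varepsilon\mu$ satisfies every constraint exactly, and only positivity can fail. The next lemma restores it. Its last step, which completes a martingale sub-measure by Strassen's theorem, is a device also used by Beiglböck, Jourdain, Margheriti & Pammer [4].

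**Lemma 5.2.** *There are laws $\nu^\varepsilon\in\mathrm M_I$, with moments of each order bounded in $\varepsilon$, such that $\|\nu^\varepsilon-\ell^\varepsilon\mu\|_{\rm TV}=O(\varepsilon^K)$.*

**Proof.** Write $\ell:=\ell^\varepsilon$ and $\theta:=\varepsilon^K$. Call a family of random variables *negligible* if its $\mathbb L^q$ norm is $O(\varepsilon^m)$ for all finite $q$ and $m$. An event is negligible if its indicator is. Since $\ell-1=O(\varepsilon)$ in every $\mathbb L^q$, Markov's inequality shows that $\ell^-$ is negligible.

**Step (i): discarding a negligible event.** Let $j=(s,i)$ and $j'=(t,i)$ be in $I$, with $s<t$. Put $Z:=X^j$ and $Z':=X^{j'}$, and let $[Z,Z']$ be the closed segment between them. For $k\in\mathbb R$, set
$$
\Theta_k:=(Z'-k)^+-(Z-k)^+-\mathbf 1_{\{Z>k\}}(Z'-Z)=|Z'-k|\,\mathbf 1_{\{k\in[Z,Z']\}}\quad\text{a.s.}
$$
The number $\eta:=\theta^{-1}\mathbb E[\ell^-|Z'-Z|]+e^{-1/\varepsilon}$ is negligible. The set $\mathcal Z:=\{k:\mathbb E\Theta_k\le\eta\}$ is closed. We claim that the event that $[Z,Z']$ meets $\mathcal Z$ is negligible.

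For a fixed $k\in\mathcal Z$, the boundedness of the density of $Z'$ gives
$$
\mu(k\in[Z,Z'])\le\mu(|Z'-k|\le\sqrt\eta)+\mu(\Theta_k>\sqrt\eta)\le C\sqrt\eta .
$$
Cover $[-1/\varepsilon,1/\varepsilon]$ by $O(\varepsilon^{-1}\eta^{-1/4})$ closed intervals of length $\eta^{1/4}$. In each of them, mark the smallest and the largest point of $\mathcal Z$, if there is one. A segment of $[-1/\varepsilon,1/\varepsilon]$ that is longer than $\eta^{1/4}$ and meets $\mathcal Z$ contains a marked point. Since $Z'-Z$ has a bounded density, the event has probability at most
$$
C\varepsilon^{-1}\eta^{1/4}+\mu(|X|>1/\varepsilon),
$$
which proves the claim.

Let $\mathcal A$ be the union of these events over all such pairs, together with the events $\{\mathbb E[\ell^-|X^j]>\theta\}$ for $j\in I$. Then $\mathcal A$ is negligible.

**Step (ii): restoring the martingale property by removing mass.** Put $m_N:=\ell^+\mathbf 1_{\mathcal A^c}$. We construct $m_N\ge\dots\ge m_1\ge0$ such that $m_t-\ell$ is negligible and $\mathbb E_s[m_t\xi_s]=0$ for $t\le s<N$. Given $m_{t+1}$, set
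$$
\zeta:=\frac{\xi_t}{1+|\xi_t|},\qquad b:=\mathbb E_t[m_{t+1}\xi_t],\qquad\Gamma:=\mathbb E_t[m_{t+1}\xi_t\zeta^\top].
$$
By (5.5), $b$ is negligible. Also $\Gamma-\Gamma_t=O(\varepsilon)$ in every $\mathbb L^q$. By (5.1), the event $\mathcal A_t:=\{\Gamma\ge\varepsilon\,\mathrm{Id},\ |b|\le\varepsilon\}$ has negligible complement. On $\mathcal A_t$ put $\lambda:=\Gamma^{-1}b$, so that $|\lambda|\le1$, and define
$$
m_t:=m_{t+1}\,\mathbf 1_{\mathcal A_t}\frac{1-\lambda\cdot\zeta}{1+|\lambda|}.
$$
Then $\mathbb E_t[m_t\xi_t]=0$. The new factor lies in $[0,1]$ and differs negligibly from $1$. It depends only on $X_{\le t+1}$, so the later constraints are preserved.

**Step (iii): restoring the marginals.** The martingale measure $\tilde\nu:=(1-\theta)m_1\mu$ has mass $1-\beta$, where $\beta\sim\theta$. For $j\in I$, the definition of $\mathcal A$ and (5.5) give $\mathbb E[m_1|X^j]\le1+\theta$. Hence $\beta^j:=\mu^j-\tilde\nu^j$ satisfies $0\le\beta^j\le\mu^j$ and has mass $\beta$.

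For a pair $j,j'$ as in Step (i), the measures $\beta^j$ and $\beta^{j'}$ have the same mean, and
$$
\int(x-k)^+(\beta^{j'}-\beta^j)(dx)=\mathbb E\Theta_k-(1-\theta)\mathbb E[m_1\Theta_k].
$$
If $k\in\mathcal Z$, then $m_1\Theta_k=0$. If $k\notin\mathcal Z$, then (5.5) gives
$$
\mathbb E[m_1\Theta_k]\le\mathbb E[\ell\Theta_k]+\theta\eta=\mathbb E\Theta_k+\theta\eta\le(1+\theta)\mathbb E\Theta_k .
$$
In both cases the integral is nonnegative. Thus $\beta^j\le\beta^{j'}$ in convex order.

By Strassen's theorem [16], laws that increase in convex order are the marginals of a martingale. For each asset, choose a martingale with marginals $\beta^j/\beta$ at its calibrated dates, moving only at those dates. If the asset has no calibrated date, choose the zero process. Let $\pi$ be the product of these laws.

Then $\nu^\varepsilon:=\tilde\nu+\beta\pi\in\mathrm M_I$ satisfies the total variation bound. Its moments are bounded because $\tilde\nu\le\ell^+\mu$, and each marginal of $\beta\pi$ is either concentrated at $0$ or dominated by some $\mu^j$. ∎

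**Lemma 5.3.** *Let $M\ge2$, $K:=4M+4$ and $\hat R(\varepsilon):=R_K(\varepsilon)+\varepsilon^M$. Then $\mathbb W_2(\mu,\nu^\varepsilon)\le\hat R(\varepsilon)$. Moreover, there is $H^\varepsilon\in\mathfrak H$ such that, for all $\nu$ in the ball of Assumption B,*
$$
g(\nu)+\nu(H^\varepsilon)\le g(\nu^\varepsilon)+\frac{\mathbb W_2(\mu,\nu)^2-\hat R(\varepsilon)^2}{2\varepsilon}+C\varepsilon^M. \tag{5.6}
$$

**Proof. Step (i): the transport.** Let $\eta:=\varepsilon^{8K}$ and $\hat U:=\chi(\rho/\eta)U^\varepsilon$. By Lemma 5.1(iii), $|\hat U|+|D\hat U|\le\sqrt\varepsilon$. Hence $\mathrm{id}-\hat U$ is a diffeomorphism of $\mathbb X$. Define $\hat Y$ by
$$
X=\hat Y-\hat U(\hat Y).
$$
Its law is $\hat\nu:=\hat\ell\mu$, where $\hat\ell:=\mathcal L[\hat U]$. Lemma 5.1(i) gives $0\le\hat\ell\le3$.

On $\{\rho>2\eta\}$, apply Taylor's formula to $\tau\mapsto\mathcal L[U^\tau]$ on $[0,\varepsilon]$. By flatness and Lemma 5.1(i), this gives $|\hat\ell-\ell^\varepsilon|\le C_\delta\varepsilon^{K+1}\rho^{-\delta}$ there. The complement has probability $O(\varepsilon^{4K})$, so Hölder's inequality yields
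$$
\|\hat\ell-\ell^\varepsilon\|+\|\hat U-U^\varepsilon\|=O(\varepsilon^K),\qquad
\|\hat Y-X\|^2=R_K(\varepsilon)^2+O(\varepsilon^K). \tag{5.7}
$$
By Lemma 5.2 and the Cauchy–Schwarz inequality, for every $q$,
$$
\int(1+|x|)^q\,d|\hat\nu-\nu^\varepsilon|=O(\varepsilon^{K/2}). \tag{5.8}
$$
Leaving the common mass in place shows that $\mathbb W_2(\hat\nu,\nu^\varepsilon)^2\le2\int|x|^2d|\hat\nu-\nu^\varepsilon|$. Hence $\mathbb W_2(\mu,\nu^\varepsilon)\le R_K(\varepsilon)+O(\varepsilon^{M+1})$, which is the first assertion.

**Step (ii): the hedge.** By Proposition 3.2, $\sum_{k\le K}\varepsilon^{k-1}\nabla H_k$ has the form (2.1), with $h_t$ and $u_j$ polynomial in $\varepsilon$ and with coefficients in $\mathcal D(\rho_t)$ and $\mathcal D(\rho^j)$. Multiply $h_t$ by $\chi(\rho_t/\eta)$ and $u_j$ by $\chi(\rho^j/\eta)$. This defines $H^\varepsilon\in\mathfrak H$, and as in (5.7),
$$
\Big\|\nabla H^\varepsilon-\sum_{k\le K}\varepsilon^{k-1}\nabla H_k\Big\|=O(\varepsilon^K).
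$$
Apply Taylor's formula to $\delta_mg(\cdot,y)$ between $\mu$ and $\hat\nu$, and differentiate in $y$. By Assumption B(i) and (5.7),
$$
\Big\|\nabla\delta_mg(\hat\nu,\cdot)-\sum_{k\le K}\varepsilon^{k-1}a_k\Big\|=O(\varepsilon^K).
$$
Since $U_k=a_k+\nabla H_k$ and $\hat\ell\le3$, we obtain
$$
\Big\|\nabla\delta_mg(\hat\nu,\hat Y)+\nabla H^\varepsilon(\hat Y)-\frac{\hat Y-X}{\varepsilon}\Big\|=O(\varepsilon^{K-1}). \tag{5.9}
$$

The cut-off functions $h_t,u_j$ and their first two derivatives are $O(\varepsilon^{-1/4})$. Thus $|H^\varepsilon(y)|\le C\varepsilon^{-1/4}(1+|y|)$. Expanding each product $h_t\cdot\xi_t$ gives, for all $y,z\in\mathbb X$,
$$
\begin{aligned}
H^\varepsilon(y+z)-H^\varepsilon(y)-\nabla H^\varepsilon(y)\cdot z
&\le C\varepsilon^{-1/4}\big(|y|(|z|\wedge|z|^2)+|z|^2\big)\\
&\le C\varepsilon^{-1/2}|z|^2+|y|^2\mathbf 1_{\{|y|>\varepsilon^{-1/4}\}} .
\end{aligned} \tag{5.10}
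$$
At $y=\hat Y$, the last term has expectation $O(\varepsilon^K)$.

**Step (iii): verification.** Let $Y\sim\nu$ be optimally coupled with $X$, and put $Z:=Y-\hat Y$. Assumption B(ii), (5.9) and (5.10) give
$$
g(\nu)+\nu(H^\varepsilon)\le g(\hat\nu)+\hat\nu(H^\varepsilon)+\frac{\langle\hat Y-X,Z\rangle}{\varepsilon}+C\varepsilon^{-1/2}\|Z\|^2+C\varepsilon^K .
$$
Now $2\langle\hat Y-X,Z\rangle=\|Y-X\|^2-\|\hat Y-X\|^2-\|Z\|^2$, and $-\|Z\|^2/(2\varepsilon)$ absorbs the quadratic error. Since $\nu^\varepsilon(H^\varepsilon)=0$, (5.8) gives
$$
g(\hat\nu)+\hat\nu(H^\varepsilon)=g(\nu^\varepsilon)+O(\varepsilon^M).
$$
Finally, $\|\hat Y-X\|^2=\hat R(\varepsilon)^2+O(\varepsilon^{M+1})$ by (5.7). This proves (5.6). ∎

**End of the proof of Theorem 3.3.** Take $M:=2n+1$. The function $\hat R$ extends analytically to a neighbourhood of $0$, and $\hat R'(0)=\|v\|>0$. Let $e$ be its local inverse. Lemma 5.3 gives, for all small $r,r'>0$,
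$$
G(r')\le\overline G(r')\le G(r)+\frac{r'^2-r^2}{2e(r)}+Cr^M. \tag{5.11}
$$
Taking $r'=r$ proves the assertion on $\overline G$.

For $r/2\le s<s'\le r$, we apply (5.11) in both directions and get
$$
G(s')-G(s)=\int_s^{s'}\frac{\tau}{e(\tau)}d\tau+O\Big(r^M+\frac{(s'-s)^2}r\Big).
$$
Sum this over a partition of $[r/2,r]$ into $\lceil r^{-n}\rceil$ equal intervals. The total error is $O(r^{n+1})$. By Assumption B(ii), $G(0+)=g(\mu)$. Summing over dyadic intervals therefore gives
$$
G(r)=g(\mu)+\int_0^r\frac\tau{e(\tau)}d\tau+O(r^{n+1}).
$$
The Taylor series of $\hat R$ agrees with $R$ below order $M$. By (3.2), $\tau/e(\tau)=\sum_{k\le n}kc_k\tau^{k-1}+O(\tau^n)$, and the theorem follows. ∎

### 5.3 Proof of Theorem 3.5

Let $L>\sup|a_p(\xi)|$, where the supremum is over $\partial O\times\operatorname{supp}\kappa$. An *$L$-plan* is defined as in (3.5), with $\{a_p<z<L\}$ in place of $\{z>a_p\}$. Let $B_L(p)$ be the corresponding infimum. The *drift* of a measure $\pi$ is the vector measure $\int\xi\,\pi(dz,d\xi,dy)$ in the variable $y$.

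The martingale property of $\mu$ and (3.4) give
$$
\int\xi\,d\lambda_p=0,\qquad\int\xi\,(L-a_p)\,d\lambda_p=0. \tag{5.12}
$$
So sending all the mass to one point gives an $L$-plan, and $B_L$ is bounded on $\partial O$.

Projecting $y$ onto $[-L,L]$ preserves the constraint and does not increase the cost. The pairs $(p,\pi)$, with $\pi$ an $L$-plan of this kind at $p$, form a compact set on which the cost is continuous. Optimal $L$-plans can therefore be chosen measurably in $p$.

**Lemma 5.4.** *As $L\to\infty$, $B_L(p)$ decreases to $B(p)$. Moreover, $B(p)=0$ if and only if $\int\xi\mathbf 1_{\{a_p<z\}}d\lambda_p=0$ for all $z$.*

**Proof.** We drop the index $p$. Extending an $L$-plan by $y=z$ shows that $B_L$ is nonincreasing and that $B_L\ge B$.

Conversely, let $\pi$ be a plan and let $c$ be large. On $\{y<c\}$, set $\omega(dy):=\pi(z>c,\ y\in dy)$. For every $\delta>0$,
$$
\omega(\mathbb R)\le\delta\lambda(\mathbb R^d)+\delta^{-2}\int_{\{z>c\}}(y-z)^2d\pi,
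\qquad
\int(c-y)^2d\omega\le\int_{\{z>c\}}(y-z)^2d\pi .
$$
Both left sides thus tend to $0$ as $c\to\infty$.

Keep the part of $\pi$ with $z\le c$, and replace $y$ by $y\wedge c$. On $\{y<c\}$, its drift is $e(y)\omega(dy)$, with $e$ bounded uniformly in $c$. Let $\Sigma:=\int\xi\xi^\top d\lambda$. For a large constant $C_0$,
$$
w(y,\xi):=C_0-\xi\cdot\Sigma^{-1}e(y)\in[0,2C_0],\qquad\int\xi\,w(y,\xi)\,d\lambda=-e(y).
$$
Put $\eta:=2C_0\,\omega(\mathbb R)$. From the slab $\{c<z<c+\eta\}$, send the mass $\eta^{-1}w(y,\xi)\,dz\,\lambda(d\xi)\,\omega(dy)$ to $y$, and send the rest to $c$. If $\eta=0$, there is nothing to send.

The drift now vanishes on $\{y<c\}$. By (5.12), it also vanishes at $c$. We have built a $(c+\eta)$-plan whose cost exceeds that of $\pi$ by at most $C\eta^3+C\int(c-y)^2d\omega$. This proves the convergence.

Now let $m(z):=\int\xi\mathbf 1_{\{a<z\}}d\lambda$. If $m=0$, then $y=z$ defines a plan with zero cost. Conversely, let $\varphi\in C_c^1(\mathbb R)$, and let $\pi$ be a plan with cost $\gamma$. Then
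$$
\Big|\int\varphi\,m\,dz\Big|=\Big|\int\xi\,(\varphi(z)-\varphi(y))\,d\pi\Big|\le C_\varphi(\sqrt\gamma+\gamma).
$$
Here we use the Cauchy–Schwarz inequality where $z$ is within distance $1$ of $\operatorname{supp}\varphi$, and Markov's inequality elsewhere. So $B=0$ forces the left-continuous function $m$ to vanish. ∎

This proves that $\mathcal B<\infty$, as well as the last assertion of the theorem. The next lemma identifies $\mathcal B$ as the rate at which the first-order displacement leaves the set of martingale laws.

**Lemma 5.5.** *Let $Z:=X+\varepsilon v(X)$. Then $\varepsilon^{-3}\inf_{\nu\in\mathrm M}\mathbb W_2(\mathrm{Law}(Z),\nu)^2\to\mathcal B$ as $\varepsilon\searrow0$.*

**Proof. Step (i): the law of $Z$.** For each $\xi\in\operatorname{supp}\kappa$, the map $x\mapsto x+\varepsilon v_1(x,\xi)$ is a diffeomorphism near $\bar O$. On the image of $O$, the density of $(Z_1,\xi)$ with respect to $dx\,\kappa(d\xi)$ is
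$$
\rho-\varepsilon\operatorname{div}_x(\rho v_1)+O(\varepsilon^2).
$$
Near $\partial O$, write $Z_1=p+\varepsilon z\mathbf n_p$. For bounded $z$, the preimage of this point has signed distance $\varepsilon(z-a_p(\xi))+O(\varepsilon^2)$ to $\partial O$. The volume element is $\varepsilon(1+O(\varepsilon))\,dz\,\sigma(dp)$. Hence, for fixed $L$, the law of $(p,z,\xi)$ restricted to $\{z<L\}$ is
$$
\varepsilon\,\sigma(dp)\big[\mathbf 1_{\{a_p<z<L\}}dz\,\lambda_p(d\xi)+O(\varepsilon)\big], \tag{5.13}
$$
where the error is in total variation and is uniform in $p$.

Let $O^\varepsilon:=\{x\in O:\operatorname{dist}(x,\partial O)>\varepsilon L\}$. On this set, the density of $Z_1$ is bounded below. Since $Z_2-Z_1=\xi+\varepsilon(v_2-v_1)$, the first equation of (3.4) shows that
$$
\text{the drift }\ \mathbb E[Z_2-Z_1;\,Z_1\in dx]\ \text{ has density }O(\varepsilon^2)\text{ on }O^\varepsilon. \tag{5.14}
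$$

**Step (ii): upper bound.** We turn $Z$ into a martingale in three moves.

First, let $\pi_p$ be optimal $L$-plans. When $a_p(\xi)<z<L$, replace $Z_1$ by $p+\varepsilon y\mathbf n_p$, with $y$ drawn from $\pi_p(dy\,|\,z,\xi)$. Leave $Z_2$ unchanged. The squared cost is $\varepsilon^3\int B_L\,d\sigma+O(\varepsilon^4)$. The new increment is $\xi+O(\varepsilon)$. By (3.5) and (5.13), the drift outside $O^\varepsilon$ now has the form
$$
e_p(y)\,\omega_p(dy)\,\sigma(dp),\qquad |e_p|=1,\qquad\omega_p(\mathbb R)=O(\varepsilon^2).
$$

Second, we cancel this drift with mass taken from the shell $\{\tau<\operatorname{dist}(Z_1,\partial O)<2\tau\}$, where $\tau:=\varepsilon^{2/3}$. Disintegrate the law of $Z$ on the shell as $m_p\,\varpi_p\,\sigma(dp)$, where $\varpi_p$ is a probability and $m_p$ is comparable to $\tau$. Under $\varpi_p$, the vector $Z_2$ has mean $\bar Z_p=p+O(\tau)$ and a uniformly invertible covariance $\Sigma_p$. For $x=p+\varepsilon y\mathbf n_p$, set
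$$
w:=C_0-(Z_2-\bar Z_p)\cdot\Sigma_p^{-1}\big(e_p(y)+C_0(\bar Z_p-x)\big).
$$
For $C_0$ large and $\varepsilon$ small,
$$
0\le w\le2C_0,\qquad\int w\,(Z_2-x)\,d\varpi_p=-e_p(y).
$$
Take the mass $w\,\varpi_p\,\omega_p(dy)\,\sigma(dp)$ and move its first coordinate to $x$. This removes all drift outside $O^\varepsilon$. It uses a fraction $O(\varepsilon^2/\tau)$ of the mass at each point of the shell, and its squared cost is $O(\varepsilon^2\tau^2)$.

Third, by (5.14), the remaining drift has density $O(\varepsilon^2/\tau)$ on the shell and $O(\varepsilon^2)$ elsewhere in $O^\varepsilon$. Subtract the conditional mean increment from the second coordinate. This gives a martingale, at squared cost $O(\varepsilon^4/\tau)$.

The last two squared costs are $O(\varepsilon^{10/3})$. By the triangle inequality, the upper limit is at most $\int B_L\,d\sigma$. Letting $L\to\infty$ and using Lemma 5.4 gives the bound $\mathcal B$.

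**Step (iii): lower bound.** Let $Y=Y^\varepsilon$ have law in $\mathrm M$ and be coupled with $X$ so that $\|Y-Z\|^2\le C\varepsilon^3$. Let $p$ be a nearest boundary point to $Z_1$. Let $\varepsilon z$ and $\varepsilon y$ be the signed distances of $Z_1$ and $Y_1$ to $\partial O$, positive inside. Set $\pi^\varepsilon:=\varepsilon^{-1}\mathrm{Law}(p,z,\xi,y)$. The signed distance is 1-Lipschitz, so
$$
\int(y-z)^2d\pi^\varepsilon\le\varepsilon^{-3}\|Y-Z\|^2\le C. \tag{5.15}
$$
By (5.13) and (5.15), any sequence $\varepsilon\to0$ has a subsequence along which $\pi^\varepsilon$ converges vaguely to a measure $\sigma(dp)\pi_p$. Almost every $\pi_p$ has the marginal required in (3.5).

Let $\psi\in C_c^1(\mathbb R^d)$ and $\varphi\in C_c(\mathbb R)$. The martingale property gives
$$
\mathbb E[\psi(Y_1)\varphi(y)(Y_2-Y_1)]=0 .
$$
By (5.13) and (5.15), the event $\{y\in\operatorname{supp}\varphi\}$ has probability $O(\varepsilon)$. On this event, $|Y_1-p|\le2|Y_1-Z_1|+C\varepsilon$. Also $\|Y_2-Y_1-\xi\|=O(\varepsilon)$. The Cauchy–Schwarz inequality therefore yields
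$$
\int\psi(p)\varphi(y)\,\xi\,d\pi^\varepsilon=O(\sqrt\varepsilon).
$$
We may pass to the limit, because (5.15) gives $\pi^\varepsilon(y\in\operatorname{supp}\varphi,\ z>L)\le C/L^2$ for large $L$. Hence almost every $\pi_p$ is a plan. Lower semicontinuity of the cost gives $\liminf\varepsilon^{-3}\|Y-Z\|^2\ge\mathcal B$. ∎

**End of the proof of Theorem 3.5.** Define
$$
\Phi(\varepsilon):=\sup_{\nu\in\mathrm M}\Big\{\nu(f)-\frac{\mathbb W_2(\mu,\nu)^2}{2\varepsilon}\Big\},\qquad
\mathcal R(x,z):=F(x+z)-F(x)-\nabla F(x)\cdot z .
$$
If $Y$ has law in $\mathrm M$, then $\mathbb Ef(Y)=\mathbb EF(Y)$. Completing the square,
$$
\mathbb Ef(Y)-\frac{\|Y-X\|^2}{2\varepsilon}=g(\mu)+\frac\varepsilon2\|v\|^2-\frac{\|Y-Z\|^2}{2\varepsilon}+\mathbb E\mathcal R(X,Y-X).
$$
The gradient $\nabla F$ is smooth with linear growth, and $\operatorname{supp}\mu$ is compact. So $|\nabla_z\mathcal R(x,z)|\le C|z|$ for $x\in\operatorname{supp}\mu$ and all $z$. With $t:=\|Y-Z\|$, this gives
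$$
\mathbb E\mathcal R(X,Y-X)=\frac{\varepsilon^2}2Q+O(\varepsilon^3+\varepsilon t+t^2)=\frac{\varepsilon^2}2Q+O\big(\varepsilon^{5/2}+\varepsilon^{-1/2}t^2\big).
$$
Taking the supremum over $Y$ and using Lemma 5.5,
$$
\Phi(\varepsilon)=g(\mu)+\frac\varepsilon2\|v\|^2+\frac{\varepsilon^2}2(Q-\mathcal B)+o(\varepsilon^2).
$$

The set $\mathrm M$ and the function $\mathbb W_2(\mu,\cdot)^2$ are convex, and $g$ is linear. So $G$ is a finite, nondecreasing, concave function of $r^2$, and
$$
G(r)=\inf_{\varepsilon>0}\Big\{\Phi(\varepsilon)+\frac{r^2}{2\varepsilon}\Big\}.
$$
Taking $\varepsilon=r/\|v\|$ gives the upper bound. For the lower bound, let $\varepsilon$ be optimal up to $r^3$. Since $\Phi$ is nondecreasing, $\varepsilon=O(r)$. The identity
$$
\frac\varepsilon2\|v\|^2+\frac{r^2}{2\varepsilon}=r\|v\|+\frac{(\varepsilon\|v\|-r)^2}{2\varepsilon}
$$
then forces $\varepsilon\sim r/\|v\|$. Dropping its last term gives the lower bound. ∎

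### 5.4 Explicit computations

**Proof of Proposition 3.4.** We use (5.4) and $v\perp\mathcal G$. The coefficient of $\varepsilon^3$ in $R^2$ is
$$
\mathbb E[|v|^2\ell_1]+2\langle v,U_2\rangle=2\langle v,Dv\,v\rangle+2\langle v,a_2\rangle=2Q .
$$
Expanding $\mathcal J$ gives $2b_2=Dv\,v+\ell_1v$, which is the stated formula for $b_2$.

If $g$ is linear, then $U_2=-Pb_2$ and $\langle v,U_3\rangle=0$. Since $Dv$ is symmetric, the coefficient of $\varepsilon^4$ in $R^2$ is
$$
S:=\|U_2\|^2+2\langle U_2,\ell_1v\rangle+2\langle U_2+b_2,Dv\,v\rangle=2\langle b_2,Dv\,v\rangle-3\|Pb_2\|^2 .
$$
Inverting $r^2=\|v\|^2\varepsilon^2+2Q\varepsilon^3+S\varepsilon^4+\cdots$ yields
$$
\frac r{\varepsilon(r)}=\|v\|+\frac{Q}{\|v\|^2}\,r+\Big(\frac S{2\|v\|^3}-\frac{3Q^2}{2\|v\|^5}\Big)r^2+\cdots,
$$
and we conclude by (3.2). ∎

**Verification of Assumption A in Remark 3.1.** Use the coordinates $\zeta_k:=X_k-X_{k-1}$ in the first model and $\zeta_k:=\log(X_k/X_{k-1})$ in the second. In both cases $\rho\le Ce^{-c|\zeta|^2}$, while $|x|$ and each $x$-derivative of $\log\rho$ are bounded by $Ce^{C|\zeta|}$. Hence $\rho$ is flat. Condition (ii) is immediate.

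For (iii), by Rellich's theorem, it suffices to show that the measures $\psi^2\mu$ are tight in $(\zeta_1,\dots,\zeta_t)$ as $\psi$ ranges over the unit ball of $\mathbb H_t$. Fix $k\le t$ and $L>0$, and let $V:=\{|\zeta_i|\le L\text{ for }k<i\le t\}$.

On $V$, the conditional density of $(\zeta_{k+1},\dots,\zeta_t)$ given $X_{\le k}$ is bounded above and below by positive constants depending on $L$. Moreover, $|\nabla_{\zeta_k}\psi|^2\le C_Ls_t|\nabla\psi|^2$ on $V$. In the Black–Scholes model, this holds because $\partial_{\zeta_k}=\sum_{k\le i\le t}x_i\partial_{x_i}$ and $s_t$ is proportional to $x_t^2$.

Given the past, $\zeta_k$ has a Gaussian law $\gamma$ with bounded mean and covariance. Integration by parts gives
$$
\int|z|^2\psi^2d\gamma\le C\int(\psi^2+|\nabla\psi|^2)\,d\gamma .
$$
Applying this in the variable $\zeta_k$, we get $\mathbb E[|\zeta_k|^2\psi^2\mathbf 1_V]\le C_L$. Tightness follows by backward induction on $k=t,\dots,1$. ∎
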